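# A Short Proof of Fast Deterministic Sparse Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dadush, Guzmán and Olver (SODA 2018) showed how to compute deterministically, for $n\ge d$ given vectors in $\mathbb R^d$, a Johnson-Lindenstrauss matrix with $m\ge 12\ln(2n)/\varepsilon^2$ rows and $\lceil m\varepsilon\rceil$ nonzero entries per column. Their algorithm takes time $O(m\varepsilon\cdot\mathrm{NNZ})$, provided that the number NNZ of nonzero input entries is $\Omega(d^2)$. We give a short, self-contained proof of this theorem with the same constant and running time, and without the assumption $\mathrm{NNZ}=\Omega(d^2)$.

The proof consists of two greedy averaging arguments and one telescoping sum. The telescoping sum replaces both the Hanson-Wright inequality and the Gaussian and determinant calculations previously used to derandomize it.

## 1 Introduction

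The Johnson-Lindenstrauss (J-L) Lemma says that the lengths of finitely many vectors can be nearly preserved by a linear map into a space of logarithmic dimension.

**Lemma 1.1** ([10]). *For every $\varepsilon\in(0,1)$ and every set $V$ of $n\ge2$ vectors in $\mathbb R^d$, there is a matrix $\Pi$ with $m=O(\varepsilon^{-2}\ln n)$ rows such that*
$$(1-\varepsilon)\|v\|_2^2\le\|\Pi v\|_2^2\le(1+\varepsilon)\|v\|_2^2\qquad\text{for all }v\in V.\tag{1.1}$$

For algorithmic purposes, $\Pi$ should also be cheap to apply. Achlioptas [1] showed that its entries can be scaled random signs, and Ailon and Chazelle [2] obtained fast multiplication from the Hadamard transform. Sparse inputs are better served by sparse matrices. Improving on Dasgupta, Kumar and Sarlós [8], Kane and Nelson [11] proved that $O(m\varepsilon)$ nonzero entries per column suffice. Two further lines of work are relevant here.

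**Simpler analyses of the random construction.** Cohen, Jayram and Nelson [6] gave two short proofs of the Kane-Nelson theorem, and Skórski [16] gave an analysis through Poisson-type tail bounds. A common tool in this area is the Hanson-Wright inequality for random quadratic forms. It has short proofs by comparison with Gaussians, due to Dadush, Guzmán and Olver [7] and to Ziemann [19]. Such tail bounds show that a random matrix works, but do not by themselves find one deterministically in the time needed to apply it.

**Deterministic constructions for a given input.** Sivakumar [15], Engebretsen, Indyk and O'Donnell [9], and Bhargava and Kosaraju [4] gave deterministic algorithms that find a dense $\Pi$ for a given $V$. The closest work to ours is [7], which finds a sparse $\Pi$ in time $O(m\varepsilon\,\mathrm{NNZ}(V))$ when $n\ge d$ and $\mathrm{NNZ}(V)=\Omega(d^2)$. Here $\mathrm{NNZ}(V)$ counts the nonzero entries of all the vectors in $V$. We know of no other proof of that result.

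The proof in [7] uses pessimistic estimators [13]. It bounds the moment generating function of the error by a Gaussian one, writes the latter as a determinant, and bounds the determinant by solving an extremal eigenvalue problem. It then computes conditional Gaussian integrals and maintains them through rank-one update formulas.

**Contributions and techniques.** We prove the main theorem of [7] (also numbered 1.2 there) without any of those steps, and without the hypothesis $\mathrm{NNZ}(V)=\Omega(d^2)$.

**Theorem 1.2.** *Let $V\neq\{0\}$ be a set of $n\ge d$ vectors in $\mathbb R^d$, let $\varepsilon\in(0,1)$, let $m\ge12\ln(2n)/\varepsilon^2$ be an integer, and put $s=\lceil m\varepsilon\rceil$. A deterministic algorithm finds, in time $O(m\varepsilon\,\mathrm{NNZ}(V))$, a matrix $\Pi\in\mathbb R^{m\times d}$ that satisfies (1.1) and has exactly $s$ nonzero entries in each column, all equal to $\pm1/\sqrt s$.*

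As in [7, 11], we choose the positions of the nonzero entries (the *mask*) and their signs separately.

- The signs come from an online balancing rule in the style of Spencer [17], which controls sums of the form $\sum_t(2\sigma_tx_t-x_t^2)$. The new ingredient is Lemma 3.1. It bounds the error in a row by such a sum plus a term independent of the signs, and it holds for *every* choice of signs. So there is no concentration inequality to prove and no conditional expectation to evaluate. Deterministic inequalities are known to underlie other martingale bounds; see [3, 14].

- The mask is an error-correcting code, following Kane and Nelson [11]. We find a codeword by the greedy rule of [7, Algorithm 3]. However, each word we find doubles the size of the code, as in Varshamov's construction of linear codes [18]. This lowers the cost from $O(sd^2)$ to $O(sd)$, which is why no density assumption is needed. The use of linearity to derandomize such codes in linear time is due to Porat and Rothschild [12]; see also Bshouty [5]. We include a direct proof of the version we need.

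The cited results are context only, and the proof invokes none of them. It also does not require $m\varepsilon$ or $1/\varepsilon$ to be an integer.

Section 2 contains the balancing rule and Section 3 the telescoping inequality. Section 4 constructs $\Pi$, and Section 5 bounds the running time.

## 2 Notation and Preliminaries

We write $[k]=\{1,\dots,k\}$. A formula containing $\pm$ stands for two formulas, one with all upper signs and one with all lower signs.

We use the model in which the theorem of [7] is stated: arithmetic, comparisons, square roots and exponentials of real numbers take unit time. Vectors and matrices are stored as lists of their nonzero entries. Since at most one vector of $V$ is zero,
$$d\le n\le \mathrm{NNZ}(V)+1\le 2\,\mathrm{NNZ}(V).\tag{2.1}$$
We discard the zero vector if it is present and rescale the others, so that $V$ consists of at most $n$ unit vectors. The hypothesis on $m$ gives
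$$12\ln(2n)\le m\varepsilon^2\le\varepsilon s.\tag{2.2}$$

The following *balancing rule* is a standard variant of the hyperbolic cosine strategy [17]. Vectors $x_1,x_2,\dots,x_T\in\mathbb R^N$ arrive one at a time, and each may depend on the signs chosen before it arrives. Every coordinate $i\in[N]$ has a weight, initially $1$. When $x_t$ arrives, multiply the weight of each $i$ by
$$\exp\big(\sigma_tx_t(i)-x_t(i)^2/2\big),$$
where $\sigma_t\in\{-1,1\}$ is chosen to minimize the new total weight.

**Lemma 2.1.** *The balancing rule ensures that*
$$\sum_{t=1}^T\big(2\sigma_tx_t(i)-x_t(i)^2\big)\le2\ln N\qquad\text{for all }i\in[N].$$

*Proof.* Comparing power series gives $\cosh x\le e^{x^2/2}$. Thus each multiplier, averaged over the two values of $\sigma_t$, is at most $1$, and the better sign does not increase the total weight. Every final weight is therefore at most $N$. Take logarithms. □

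## 3 A Telescoping Inequality for Signed Sums

For $\tau\in[0,1]$ define
$$g(\tau)=\frac1{3-\tau}-\frac13=\frac{\tau}{3(3-\tau)},\qquad\text{so that}\qquad 0\le g(\tau)\le\frac\tau6.$$

**Lemma 3.1.** *Let $a\in\mathbb R^d$ with $\|a\|_2\le1$, and let $\sigma\in\{-1,1\}^d$ be arbitrary. Put*
$$y_j=\sum_{i\le j}\sigma_ia_i,\qquad\tau_j=\sum_{i>j}a_i^2,\qquad x_j^\pm=\Big(g(\tau_j)\pm\frac13\Big)a_j\,y_{j-1}.$$
*Then*
$$\pm\big(y_d^2-\|a\|_2^2\big)\le3\sum_{j=1}^d\big(2\sigma_jx_j^\pm-(x_j^\pm)^2\big)+\frac12\sum_{i<j}a_i^2a_j^2.$$

*Proof.* Fix the choice of $\pm$, and write $x_j=x_j^\pm$ and $\alpha_j=g(\tau_j)\pm\frac13$. Since $|\alpha_j|\le1/(3-\tau_j)$ and $\tau_{j-1}=\tau_j+a_j^2$,
$$\alpha_{j-1}-\alpha_j=\frac{a_j^2}{(3-\tau_{j-1})(3-\tau_j)}\ge\alpha_j^2a_j^2.$$
Expanding $y_j^2=(y_{j-1}+\sigma_ja_j)^2$ now gives
$$\begin{aligned}
\alpha_jy_j^2-\alpha_{j-1}y_{j-1}^2&=2\sigma_jx_j-(\alpha_{j-1}-\alpha_j)y_{j-1}^2+\alpha_ja_j^2\\
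&\le2\sigma_jx_j-x_j^2+\alpha_ja_j^2.
\end{aligned}$$
Sum over $j\in[d]$. The left side telescopes to $\pm y_d^2/3$, because $y_0=0$ and $\tau_d=0$. On the right side,
$$\sum_j\alpha_ja_j^2\le\pm\frac13\|a\|_2^2+\frac16\sum_j\tau_ja_j^2=\pm\frac13\|a\|_2^2+\frac16\sum_{i<j}a_i^2a_j^2.$$
Rearrange and multiply by $3$. □

The function $1/(3-\tau)$ is chosen because it solves $\alpha'=\alpha^2$: the decrease in the coefficient of $y^2$ then supplies the term $-x_j^2$ that Lemma 2.1 requires. It plays the role of the coefficient $1/\Theta^+$ in the Gaussian formula of [7, Lemma 5.2].

## 4 Derandomizing Sparse J-L via Greedy Choices

The embedding will be
$$\Pi=\frac1{\sqrt s}\,(\delta_{rj}\sigma_{rj})_{r\in[m],\,j\in[d]},$$
with a mask $\Delta=(\delta_{rj})\in\{0,1\}^{m\times d}$ and signs $\sigma_{rj}\in\{-1,1\}$.

**Definition 4.1.** A mask is **good** if every column has exactly $s$ ones, and $\sum_r\delta_{ri}\delta_{rj}\le2\varepsilon s$ for all $i\ne j$.

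### 4.1 The sign matrix

Choose the signs $\sigma_{rj}$ row by row, from left to right, by the balancing rule. Use two coordinates $(v,+)$ and $(v,-)$ for each $v\in V$, so that $N\le2n$. At step $(r,j)$ present the vector
$$x_{rj}(v,\pm)=\Big(g\Big(\sum_{i>j}\delta_{ri}v_i^2\Big)\pm\frac13\Big)\,\delta_{rj}v_j\sum_{i<j}\delta_{ri}\sigma_{ri}v_i.\tag{4.1}$$
It depends only on signs that have already been chosen.

**Lemma 4.2.** *If $\Delta$ is good, the resulting matrix $\Pi$ satisfies (1.1).*

*Proof.* Fix $v\in V$. For each row $r$, apply Lemma 3.1 with $a_j=\delta_{rj}v_j$ and $\sigma_j=\sigma_{rj}$. Then $x_j^\pm=x_{rj}(v,\pm)$ and $y_d=\sqrt s\,(\Pi v)_r$. The values of $\|a\|_2^2$ add up to $s$ over all rows, since each column of $\Delta$ has $s$ ones. Summing over the rows and using Lemma 2.1, we obtain
$$\begin{aligned}
\pm s\big(\|\Pi v\|_2^2-1\big)&\le6\ln(2n)+\frac12\sum_{i<j}v_i^2v_j^2\sum_r\delta_{ri}\delta_{rj}\\
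&\le\frac{\varepsilon s}2+\frac12\cdot\frac12\cdot2\varepsilon s\;=\;\varepsilon s.
\end{aligned}$$
The second line uses (2.2) and $\sum_{i<j}v_i^2v_j^2\le\frac12\|v\|_2^4=\frac12$. □

### 4.2 The mask matrix

Let $k_1,\dots,k_s\ge1$ be powers of two with sum at most $m$, and reserve disjoint blocks of rows of these sizes. A *word* is a sequence of integers $z=(z_1,\dots,z_s)$ with $0\le z_q<k_q$. It encodes the column that has a one at position $z_q$ of block $q$, for each $q$, and zeros elsewhere. Two such columns share a one for each position in which their words agree. Words form a group under coordinatewise bitwise exclusive or, denoted by $\oplus$.

Start with the list $C$ consisting of the zero word, and repeat the following while $|C|<d$.

1. Give every entry of $C$ weight $1$.
2. For $q=1,\dots,s$ in turn, choose $c_q\in\{0,\dots,k_q-1\}$ to minimize the total weight of the entries $z$ with $z_q=c_q$, and then double the weights of those entries. Break ties in favor of the smallest symbol.
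3. With $c=(c_1,\dots,c_s)$, append $z\oplus c$ to the list for every current entry $z$.

**Lemma 4.3.** *Any two entries of the final list agree in at most*
$$Q:=\frac1{\ln2}\Big(\ln d+\sum_{q=1}^s\frac1{k_q}\Big)$$
*positions.*

*Proof.* We show by induction that $C$ has this property and is closed under $\oplus$. Both statements hold initially.

Choosing $c_q$ multiplies the total weight by at most $1+1/k_q\le e^{1/k_q}$. After Step 2 the total weight is therefore at most $d\,e^{\sum_q1/k_q}=2^Q$. An entry that agrees with $c$ in $t$ positions has weight $2^t$. Hence $c$ agrees with each entry of $C$ in at most $Q$ positions.

Step 3 preserves closure under $\oplus$. Two new entries $z\oplus c$ and $z'\oplus c$ agree exactly where $z$ and $z'$ do. An old entry $z$ and a new entry $z'\oplus c$ agree exactly where the old entry $z\oplus z'$ agrees with $c$. In both cases there are at most $Q$ agreements. □

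It remains to fix the block sizes. Since $s\le m$, there is a power of two $k\ge1$ with $ks\le m<2ks$. Put $b=\lfloor m/k\rfloor$, so that $s\le b<2s$. Take $b-s$ blocks of size $2k$ and $2s-b$ blocks of size $k$. These $s$ blocks occupy $bk\le m$ rows. Let $\Delta$ be the mask whose columns are encoded by the first $d$ entries of the list.

**Lemma 4.4.** *The mask $\Delta$ is good.*

*Proof.* Every column has $s$ ones, so we may assume $d\ge2$. Then (2.2) gives $s>12\ln4>16$. Thus $s\ge17$, which implies $(3s+1)^2\le10s(s-1)$. Using also $m<k(b+1)$, the AM-GM inequality and $s-1<m\varepsilon$, we get
$$\sum_q\frac1{k_q}=\frac{3s-b}{2k}\le\frac{(3s-b)(b+1)}{2m}\le\frac{(3s+1)^2}{8m}\le\frac{5s(s-1)}{4m}\le\frac54\,\varepsilon s.$$
Moreover, $\ln d\le\ln n\le\varepsilon s/12$ by (2.2). Since $\ln2>2/3$, it follows that $Q\le\frac32\big(\frac1{12}+\frac54\big)\varepsilon s=2\varepsilon s$. □

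## 5 Efficient Computation

### 5.1 Computation for signing

First form the lists $V_j=\{v\in V:v_j\ne0\}$, in time $O(\mathrm{NNZ}(V)+d)$. The entry (4.1) vanishes unless $\delta_{rj}=1$ and $v\in V_j$. A vanishing entry affects neither its weight nor the choice of sign, so it can be skipped. Algorithm 1 does this, keeping the two sums in (4.1) in variables $\tau_v$ and $y_v$. Each $\tau_v$ returns to zero at the end of every row.

**Algorithm 1** Choosing the signs

```
for v in V:  w(v,±) ← 1,  τ_v ← 0
for each nonzero row r of Δ:
    for j with δ_rj = 1, and v in V_j:
        τ_v ← τ_v + v_j²,  y_v ← 0
    for j with δ_rj = 1, in increasing order:
        for v in V_j:
            τ_v ← τ_v − v_j²
            x(v,±) ← (g(τ_v) ± 1/3) · v_j · y_v
        σ_rj ← a sign σ minimizing the sum, over i in V_j × {+,−},
               of w(i) · exp(σ·x(i) − x(i)²/2)
        for v in V_j:
            w(v,±) ← w(v,±) · exp(σ_rj·x(v,±) − x(v,±)²/2)
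            y_v ← y_v + σ_rj · v_j
```

Each of the $s$ ones in column $j$ of $\Delta$ costs $O(1+|V_j|)$. Given the nonzero rows of $\Delta$ as sorted lists, the total time is $O(s(\mathrm{NNZ}(V)+d))$.

### 5.2 Computation for masking

The block sizes can be found in time $O(s)$, since $k\le1/\varepsilon\le s$ and $b<2s$.

When the list has length $L$, all of its symbols are less than $L$. This is true for $L=1$. If it holds for $L$, then $c_q\le L$, because either $k_q\le L$ or the symbol $L$ has weight zero. As $2L$ is a power of two, the new symbols are then less than $2L$.

Step 2 therefore needs at most $L+1$ counters for each $q$, and a round takes time $O(sL)$. (Unit-cost $\oplus$ is not needed. The values $u\oplus c_q$ for $u<L$ can be tabulated in time $O(L)$: for $u<2^i$, obtain $(u+2^i)\oplus c_q$ from $u\oplus c_q$ by adding or subtracting $2^i$, according to bit $i$ of $c_q$.) Since $L$ runs through the powers of two below $d$, all rounds together take time $O(sd)$.

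The final symbols are less than $2d$. A bucket sort of the columns in each block thus produces the nonzero rows of $\Delta$ as sorted lists, again in total time $O(sd)$.

*Proof of Theorem 1.2.* Construct $\Delta$ as in Section 4.2 and choose the signs by Algorithm 1. By Lemmas 4.4 and 4.2, the matrix $\Pi$ satisfies (1.1), and each of its columns has exactly $s$ nonzero entries, all of absolute value $1/\sqrt s$. The running time is $O(s(\mathrm{NNZ}(V)+d))$. By (2.1) and $s\le2m\varepsilon$, this is $O(m\varepsilon\,\mathrm{NNZ}(V))$. □
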